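\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\St}{\tilde{\mathcal{S}}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Optimal Regret of Policy Optimization over Submanifolds\\ for Linearly Constrained Online LQG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linearly constrained online linear quadratic Gaussian (LQG) control, a structured feedback gain must be chosen before the current cost matrices are revealed. Chang and Shahrampour bounded the regret of their online Newton on manifold (ONM) algorithm by the path-length of the locally optimal gains. We prove a second-order bound for the same algorithm, in which each movement of the optimal gain is multiplied by the concurrent and subsequent movements of the costs. A drift of $\varepsilon$ per round therefore costs $\varepsilon^2$ per round instead of $\varepsilon$. We give a matching lower bound for all online controllers, which also rules out the squared path-length bounds known in online optimization. We then remove the initialization, slow-variation and Hessian conditions for constraints of the form $CK=D$. Finally, we show that unknown dynamics add only $O(\sqrt{T}\log T)$ to the regret over $T$ rounds.
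\end{abstract}

\section{Introduction}
The linear quadratic regulator (LQR) is solved by a Riccati equation when the cost is fixed and the gain is unrestricted. Many applications meet neither condition. The cost weights change in ways that are not known beforehand, and the gain must respect a structure, such as the sparsity pattern of a communication network. The controller must then be adjusted online, over a feasible set that is nonconvex and may be disconnected \citep{feng}.

\citet{cs24} formulated this problem and proposed ONM, which takes one step of the Riemannian Newton method of \citet{talebi} per round. Their benchmark applies in round $t$ a local minimizer $K_t^*$ of the infinite-horizon cost defined by the current weights. They proved that the regret is $O(1+\Pc_T)$, where $\Pc_T$ is the path-length of $\{K_t^*\}$ and the constant covers the initial transient. The result requires known dynamics, nondegenerate minimizers that move slowly, and an initial gain close to $K_1^*$. To our knowledge, it is still the best guarantee for this problem, and no lower bound is known.

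That analysis compares each of the two closed loops with its own steady state, and each comparison has an error of first order in the drift. We compare the two closed loops directly. The errors then cancel, up to a term proportional to the change in the cost matrices. Our contributions are the following.
\begin{itemize}
\item We bound the regret of ONM by $O(1+\Pi_T)$, where $\Pi_T$ is a sum of products of gain increments and cost increments (Theorem~\ref{T:main}). We always have $\Pi_T=O(\Pc_T)$. For a drift of $T^{-1/2}$ per round, the bound improves from $O(\sqrt T)$ to $O(1)$.
\item We show that the bound is optimal for all nonincreasing envelopes on the two increments with the gain envelope below the cost envelope (Theorem~\ref{T:lower}). The lower bound applies even to nonlinear and unstructured controllers.
\item We allow the minimizers to jump and to be degenerate, given an offline solver that approaches them. For constraints $CK=D$ and uniformly positive-definite costs we provide such a solver. The bound $O(1+\Pi_T)$ then holds for every such cost sequence and every feasible stabilizing initial gain (Theorem~\ref{T:global}).
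\item For unknown dynamics, a case left open by \citet{cs24}, we give an efficient algorithm with regret $O(\sqrt T\log T+\Pi_T)$ (Theorem~\ref{T:unknown}).
\end{itemize}

\section{Related Literature}
\noindent{\bf I) Linear Quadratic Regulator:}

{\bf I-A) Known Systems:} Policy iteration for LQR goes back to \citet{hewer}. \citet{fazel} obtained global linear rates for it and for gradient methods, using an LQR form of the performance difference identity of \citet{kakade}. We use this identity throughout, and Lemma~\ref{L:hewer} adapts their argument to constraints $CK=D$. For general linear constraints, \citet{talebi} proved local quadratic convergence of a Riemannian Newton method.

{\bf I-B) Unknown Systems:} With a fixed cost and no constraint, certainty equivalence has an error quadratic in the model error \citep{mania}, and the optimal regret is of order $\sqrt T$ \citep{sf}. \citet{ye} obtained this order for a class of decentralized problems with fixed costs. \citet{cassel} obtained it for changing convex costs and a static, unstructured benchmark. They handle model uncertainty with experts indexed by a coordinate and a sign. Our experts are indexed similarly, but they are Newton steps for perturbed models.

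\noindent{\bf II) Online Optimization:}

For smooth, strongly convex losses, the regret against the minimizers is bounded by their path-length \citep{mokhtari} and also by their squared path-length \citep{zhang,cs21}. The first arXiv version of \citet{cs24} contains a squared path-length term, but adds to it $T$ times the largest increment. Theorem~\ref{T:lower} shows that some additional term is unavoidable in control.

\noindent{\bf III) Online Control:}

\citet{cohen} and \citet{agarwal} proved static regret bounds of order $\sqrt T$, up to logarithms. Dynamic regret against disturbance-action policies was studied by \citet{zhao} and \citet{baby}, whose controllers are not structured static gains. \citet{li} proved upper and lower bounds linear in a path-length for tracking problems. Sums of differences of time-varying value functions, which we also use, appear in their analysis and in that of \citet{akbari}. \citet{lin} treat general policy parameterizations and bound a local regret in the nonconvex case. Recently, \citet{xu} competed with general policy classes by averaging simulated trajectories and steering toward the average. The resulting inputs need not come from a structured gain.

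\section{Problem Formulation}
This section fixes the setting and recalls the tools on which the algorithms are built.
\begin{itemize}
\item Section~\ref{S:problem} defines the control problem and the regret.
\item Section~\ref{S:variation} introduces the measures of variation.
\item Section~\ref{S:manifold} recalls the Riemannian Newton step.
\end{itemize}

\subsection{Notation}
\begin{center}
\begin{tabular}{|c||l|}
\hline
$\norm{\cdot}$, $\norm{\cdot}_F$ & Euclidean or spectral norm, Frobenius norm\\ \hline
$\underline\lambda(\cdot)$, $\overline\lambda(\cdot)$ & Smallest and largest eigenvalue\\ \hline
$\mathbb{L}(F,Z)$ & The solution $X$ of $X=FXF^\top+Z$, for Schur stable $F$\\ \hline
$F(K)$ & Closed-loop matrix $A+BK$\\ \hline
$Y(K)$ & Steady-state covariance $\mathbb{L}(F(K),W)$\\ \hline
$M_t(K)$ & Closed-loop cost matrix $Q_t+K^\top R_tK$\\ \hline
\end{tabular}
\end{center}
Constants hidden in $O(\cdot)$ never depend on $t$, $T$ or the cost sequence (see Appendix~\ref{A:const}).

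\subsection{Linearly Constrained Online LQG Control}\label{S:problem}
The state $x_t\in\mathbb{R}^n$ and the input $u_t\in\mathbb{R}^m$ obey
\[
x_{t+1}=Ax_t+Bu_t+w_t .
\]
The vectors $x_1,w_1,w_2,\dots$ are independent centered Gaussians. The initial state has known covariance $X_1\succeq0$, and each $w_t$ has known covariance $W\succeq\sigma^2I$, where $\sigma>0$. The cost matrices $Q_t,R_t\succ0$ have traces at most $C_0$. They are fixed beforehand, and $(Q_t,R_t)$ is revealed after $u_t$ is applied.

{\bf Linearly Constrained Controllers:} Let $\Kc\subseteq\mathbb{R}^{m\times n}$ be an affine subspace with direction space $\Gc\neq\{0\}$. Examples are sparsity patterns and the sets $\{K:CK=D\}$. Let $\St$ be the set of $K\in\Kc$ for which $F(K)$ is Schur stable. On $\St$ define
\[
h_t(K):=\Tr\big(M_t(K)Y(K)\big),\qquad
\Dc_\nu:=\{K\in\St:\ \Tr\big(Y(K)+KY(K)K^\top\big)\le\nu\}.
\]

{\bf Regret Definition:} The cost of an algorithm $\mathcal A$ is $J_T(\mathcal A):=\E\sum_{t=1}^T(x_t^\top Q_tx_t+u_t^\top R_tu_t)$. For deterministic gains $\mathbf K=\{K_t\}$ and $u_t=K_tx_t$, it equals
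\begin{equation}\label{E:cov}
J_T(\mathbf K)=\sum_{t=1}^T\Tr\big(M_t(K_t)X_t\big),\qquad X_{t+1}=F(K_t)X_tF(K_t)^\top+W .
\end{equation}
The benchmark is a sequence $\mathbf K^*=\{K_t^*\}$ of local minimizers, or more generally stationary points, of the functions $h_t$ on $\St$. As in \citet{cs24},
\[
\Reg(\mathcal A):=J_T(\mathcal A)-J_T(\mathbf K^*).
\]

\subsection{Measures of Variation}\label{S:variation}
For $2\le t\le T$, let
\[
d_t:=\norm{K_t^*-K_{t-1}^*}_F,\qquad v_t:=\norm{Q_t-Q_{t-1}}_F+\norm{R_t-R_{t-1}}_F .
\]
Write $\Pc_T:=\sum_td_t$, $S_T:=\sum_td_t^2$ and $V_T:=\sum_tv_t^2$. Our bounds involve the \emph{joint variation}
\[
\Pi_T:=\sum_{2\le s\le t\le T}\rho^{t-s}d_sv_t ,
\]
where $\rho\in(0,1)$ is a constant supplied by the proofs and not used by the algorithms. By Young's convolution inequality,
\begin{equation}\label{E:young}
(1-\rho)\Pi_T\le\min\Big\{\Pc_T\max_tv_t,\ \sqrt{S_TV_T}\Big\}.
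\end{equation}
Since $v_t\le4C_0$, it follows that $\Pi_T=O(\Pc_T)$.

\subsection{Policy Optimization over Manifolds}\label{S:manifold}
Following \citet{talebi}, equip $\St$ with the metric $g_K(G,G')=\Tr(GY(K)G'^\top)$. In orthonormal affine coordinates on $\Kc$, the Newton equation $\mathrm{Hess}\,h_t[G]=-\mathrm{grad}\,h_t$ reads
\begin{equation}\label{E:newton}
\mathcal H_t(K)G=-\nabla h_t(K),\qquad
(\mathcal H_t)_{ij}=\partial_i\partial_jh_t-\sum_k\Gamma^k_{ij}\,\partial_kh_t ,
\end{equation}
where $\Gamma_{ij}^k$ are the Christoffel symbols of $g$ on $\St$. We write $\Nc_t(K,\phi):=K+G$ for the full Newton step when $h_t$ and $g$ are computed from a model $\phi=[A'\ B']$. The true model is $\phi^*=[A\ B]$. Given a fixed smooth map $K\mapsto\mathcal Q_K\succ0$, the stability certificate of the direction $G$ is
\[
s_K:=\frac{\underline\lambda(\mathcal Q_K)}{2\,\overline\lambda\big(\mathbb L(F(K)^\top,\mathcal Q_K)\big)\norm{BG}}\in(0,\infty].
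\]

\section{Algorithms: Online Newton on Manifold and Two Extensions}
{\bf ONM:} The algorithm of \citet{cs24} applies $u_t=K_tx_t$, solves \eqref{E:newton} at $K_t$ for the direction $G_t$, and sets $K_{t+1}=K_t+\min\{1,s_{K_t}\}G_t$. We analyze it without modification.

{\bf Guarded updates:} When the minimizers jump, following them can destabilize the system, even if each gain is stabilizing. Algorithm~\ref{Al:guard} accepts a proposed gain only after the state covariance has settled. This is a form of dwell-time switching \citep{morse} that needs no tuning.

\begin{algorithm}[ht]
\caption{Guarded Updates}\label{Al:guard}
\begin{algorithmic}[1]
\STATE {\bf Require:} $(A,B,W,X_1)$, a gain $K_1=\hat K_1\in\St$, and an offline solver.
\FOR{$t=1,\dots,T$}
\STATE Apply $u_t=K_tx_t$, observe $(Q_t,R_t)$, and compute $X_{t+1}$ by \eqref{E:cov}.
\STATE Run the solver on $h_t$ from $\hat K_t$ to obtain $\hat K_{t+1}$.
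\STATE Set $K_{t+1}=\hat K_{t+1}$ if $X_{t+1}\preceq2Y(K_t)$, and $K_{t+1}=K_t$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\Kc=\{K:CK=D\}$, let the columns of $\Theta$ be an orthonormal basis of $\ker C$. In this case our solver repeats the policy iteration step
\begin{equation}\label{E:hewer}
K^+=K-\Theta(\Theta^\top\Lambda\Theta)^{-1}\Theta^\top\big(R_tK+B^\top PF(K)\big),
\end{equation}
where $P=\mathbb L(F(K)^\top,M_t(K))$ and $\Lambda=R_t+B^\top PB$.

{\bf Unknown dynamics:} A model error $\omega$ shifts the minimizers by $O(\omega)$. With a fixed cost, this shift costs $O(\omega^2)$ per round. With changing costs, our analysis of the plug-in method leaves a first-order term $\omega\sum_tv_t$. Algorithm~\ref{Al:unknown} removes it by taking Newton steps for several models that surround the estimate and averaging them with exponential weights \citep{freund}. Here $\ell_t(\mathbf K;\phi)$ denotes the $t$-th summand in \eqref{E:cov}, computed under the model $\phi$ from zero initial covariance. With $p=n(n+m)$, each iteration takes $2p+1$ Newton steps and $2p$ covariance updates.

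\begin{algorithm}[ht]
\caption{Aggregated ONM}\label{Al:unknown}
\begin{algorithmic}[1]
\STATE {\bf Require:} $W$, $\Kc$, $K_1$, $T$. Set $N=\lceil\sqrt T\log T\rceil$ and $\omega=T^{-1/4}\sqrt{\log T}$.
\STATE For $t\le N$, apply $u_t=K_1x_t+z_t$ with independent standard Gaussian $z_t$. Let $\hat\phi$ be the least-squares estimate of $\phi^*$ from these rounds.
\STATE Form $\phi^1,\dots,\phi^{2p}$ by adding $\pm\sqrt p\,\omega$ to a single entry of $\hat\phi$. Set $\hat K_1=K_1^i=K_1$ and $\pi_1^i=1/(2p)$.
\STATE For $t=1,2,\dots$, using the stored costs when $t\le N$, compute
\begin{align*}
\hat K_{t+1}&=\Nc_t(\hat K_t,\hat\phi), & K^i_{t+1}&=\Nc_t(\hat K_t,\phi^i),\\
\pi^i_{t+1}&\propto\pi_t^i\exp\big(-\ell_t(\mathbf K^i;\hat\phi)\big), & K_{t+1}&=\textstyle\sum_i\pi^i_{t+1}K^i_{t+1},
\end{align*}
with the weights normalized to sum to one.
\STATE For $t>N$, apply $u_t=K_tx_t$. {\bf Fallback:} if $K_t$ is undefined, $\norm{K_t}>T$ or $\norm{x_t}>T$, use the gain $K_1$ in this round and all later ones.
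\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
Our two assumptions concern only the benchmark gains.

\begin{assumption}\label{As:stat}
For every $t$, the gain $K_t^*$ is a stationary point of $h_t$ on $\St$ and lies in $\Dc_\nu$.
\end{assumption}

\begin{assumption}\label{As:hess}
There is $\mu>0$ such that $\nabla^2h_t(K_t^*)[G,G]\ge\mu\norm G_F^2$ for all $t$ and all $G\in\Gc$.
\end{assumption}

Both follow from Assumptions 1--3 of \citet{cs24}, because the Riemannian and Euclidean Hessian forms agree at a stationary point and $g_K(G,G)\ge\sigma^2\norm G_F^2$. Our main result is the following.

\begin{theorem}\label{T:main}
Let Assumptions~\ref{As:stat} and~\ref{As:hess} hold, and let $\vartheta>0$ be the constant of Lemma~\ref{L:newton}. Suppose that
\begin{enumerate}
\item $K_1\in\Kc$ and $\norm{K_1-K_1^*}_F\le\vartheta$;
\item $d_t\le\vartheta/2$ for all $t$.
\end{enumerate}
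Then
\[
\Reg(\mathrm{ONM})\le O(1+\Pi_T)\le O\Big(1+\min\Big\{\Pc_T\max_tv_t,\ \sqrt{S_TV_T}\Big\}\Big).
\]
\end{theorem}

\begin{remark}
The improvement does not come from a smaller radius $\vartheta$. Under their explicit thresholds, the analysis of \citet{cs24} has $K_t\in\Dc_\nu$, $\norm{Y(K_{t+1})-Y(K_t)}\le\sigma^4/\nu$ and $\mathrm{dist}(K_{t+1},K_t^*)\le\alpha\,\mathrm{dist}(K_t,K_t^*)$, where $\alpha<1$ and $\mathrm{dist}$ is the Riemannian distance. Here $\nu>\sigma^2$ and $\mathrm{dist}(K,K')\ge\sigma\norm{K-K'}_F$. Lemma~\ref{L:stab}(b) with $\lambda=\sigma^2/\nu$ and Lemma~\ref{L:compare} then give regret $O(1+S_T+\Pi_T)$ under those thresholds, with $d_t$ measured in the Riemannian distance.
\end{remark}

If $d_t\le\varepsilon_t$ and $v_t\le\delta_t$ with $\{\delta_t\}$ nonincreasing, Theorem~\ref{T:main} gives regret $O(1+\sum_t\varepsilon_t\delta_t)$. The next theorem shows that no algorithm does better.

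\begin{theorem}\label{T:lower}
Suppose that $\Kc$ contains the unconstrained LQR gain $K_0$ of some $Q_0,R_0\succ0$ with traces less than $C_0$, and that $\Tr(G^\top R_0K_0Y(K_0))\ne0$ for some $G\in\Gc$. Then there are constants $\nu,\mu,c,c'>0$ with the following property. Let $T\ge2$, and let $\{\varepsilon_t\}$ and $\{\delta_t\}$ be nonincreasing with $0\le\varepsilon_t\le\delta_t\le1$. For every online algorithm $\mathcal A$, there are costs and local minimizers that satisfy the hypotheses of Theorem~\ref{T:main} with $K_1=K_0$, have $d_t\le\varepsilon_t$ and $v_t\le\delta_t$, and give
\[
\Reg(\mathcal A)\ge c\sum_{t=2}^T\varepsilon_t\delta_t-c'.
\]
The algorithm may be randomized or nonlinear, and it may ignore the constraint.
\end{theorem}

The hypothesis holds for every linear subspace $\Kc$ that contains a nonzero LQR gain, as the choice $G=K_0$ shows. In particular, it holds for every such sparsity pattern.

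We next drop the local hypotheses of Theorem~\ref{T:main}.

\begin{theorem}\label{T:global}
In each of the following cases, Algorithm~\ref{Al:guard} keeps $\norm{X_t}=O(1)$ and satisfies the stated bound, with no restriction on $d_t$ or $v_t$.
\begin{enumerate}
\item[(a)] Let $\Kc$ be any affine subspace and let Assumption~\ref{As:stat} hold. If $\hat K_t\in\Dc_{2\nu}$ and $\norm{\hat K_{t+1}-K_t^*}_F\le\frac12\norm{\hat K_t-K_t^*}_F$ for all $t$, then $\Reg\le O(1+S_T+\Pi_T)$.
\item[(b)] Let $\Kc=\{K:CK=D\}$, let $Q_t,R_t\succeq\mu_0I$ with $\mu_0>0$, and let $K_1\in\St$ be arbitrary. Then each $h_t$ has a unique stationary point $K_t^*$. There is a constant $k$ such that, with at least $k$ steps \eqref{E:hewer} per round as the solver, $\Reg\le O(1+\Pi_T)$.
\end{enumerate}
\end{theorem}

Since $d_t=O(1)$, the bound in (a) is also $O(1+\Pc_T)$. Part (a) applies, for example, when the benchmark is the output of an offline method that the learner can run after each round. It makes no claim about the running time of that method. Part (b) does not presuppose either assumption.

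\begin{theorem}\label{T:unknown}
Under the hypotheses of Theorem~\ref{T:main} and for $T\ge2$, Algorithm~\ref{Al:unknown}, which is not given $(A,B)$, satisfies
\[
\Reg\le O\big(\sqrt T\log T+\Pi_T\big).
\]
\end{theorem}

All feedback gains of Algorithm~\ref{Al:unknown} lie in $\Kc$, although its first $N$ inputs also contain exploration noise. The order $\sqrt T$ is that of the lower bound for unknown dynamics with a fixed cost and no constraint \citep{sf}.

\section{Examples}
We compare the bounds analytically in three scenarios. In the first two, we assume the hypotheses of Theorem~\ref{T:main}, under which $d_t=O(v_t)$ by Lemma~\ref{L:newton}.

I) The experiments of \citet{cs24} perturb fixed cost matrices by bounded noise multiplied by a variation factor $\beta$, so that $v_t=O(\beta)$. The path-length bound gives $O(1+\beta T)$, whereas Theorem~\ref{T:main} gives $O(1+\beta^2T)$.

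II) Let $v_t=O(t^{-\gamma})$ with $0<\gamma<1$. The path-length bound gives $O(T^{1-\gamma})$. Theorem~\ref{T:main} gives $O(T^{1-2\gamma})$ for $\gamma<1/2$, $O(\log T)$ for $\gamma=1/2$, and $O(1)$ for $\gamma>1/2$. The two growing rates are optimal by Theorem~\ref{T:lower}.

III) Take $\varepsilon_t=T^{-1/2}$ and $\delta_t=1$ in Theorem~\ref{T:lower}. Then $S_T\le1$, yet every algorithm has worst-case regret $\Omega(\sqrt T)$. Thus the regret admits no bound in terms of the squared path-length alone.

\section{Conclusion}
The regret of linearly constrained online LQG is governed by the product of the drift of the optimal gains and the drift of the costs, and ONM attains the optimal order. The bound survives abrupt changes when a suitable solver is available, and unknown dynamics add $O(\sqrt T\log T)$ to it. Our constants come partly from compactness arguments, and we have not determined their best dependence on the dimensions and the stability margin. It also remains open whether the logarithm in Theorem~\ref{T:unknown} can be removed.

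\appendix
\section*{Appendix}
Appendix~\ref{A:const} collects the constants and elementary facts, Appendix~\ref{A:proofs} proves the theorems, and Appendix~\ref{A:lemmas} proves the lemmas they use.

\section{Constant Terms}\label{A:const}
\begin{enumerate}
\item Constants may depend on $A,B,W,X_1,\Kc,C_0,\mathcal Q$ and on the parameters of the statement at hand: $\nu$ and $\mu$, or $(Q_0,R_0)$ in Theorem~\ref{T:lower}, or $(\mu_0,K_1)$ in Theorem~\ref{T:global}(b).
\item The set $\Dc_\nu$ is compact. Indeed, $K$ and $Y(K)$ are bounded on it, because $Y(K)\succeq\sigma^2I$. Any limit $(K,Y)$ satisfies $Y=F(K)YF(K)^\top+W$ with $Y,W\succ0$, so $F(K)$ is stable and $Y=Y(K)$.
\item A smooth function on an open set is Lipschitz on every compact subset, with a first-order Taylor remainder that is uniformly quadratic there. (Use the connecting segment for nearby points and boundedness for the others.) We apply this on $\Dc_{2\nu}$ to $Y$, $h_t$ and $\mathbb L(F(\cdot)^\top,M_t(\cdot))$. The last two are linear in $(Q_t,R_t)$, so the constants are uniform in $t$. We call the Lipschitz constant of $Y$ on $\Dc_{2\nu}$ $L_Y$.
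\item For $\alpha\in(0,1)$ we put $f_t:=\alpha^t+\sum_{s=2}^t\alpha^{t-s}d_s$. In Appendix~\ref{A:proofs}, $\alpha=1/2$.
\end{enumerate}

\section{Proofs of the Theorems}\label{A:proofs}

\subsection{Proof of Theorem~\ref{T:main}}
Let $e_t:=\norm{K_t-K_t^*}_F$. If $e_t\le\vartheta$, Lemma~\ref{L:newton} shows that ONM takes the full step and that
\[
e_{t+1}\le c_1e_t^2+d_{t+1}\le e_t/2+d_{t+1}\le\vartheta .
\]
By induction, $e_t\le\vartheta$ and $e_t=O(f_t)$ for all $t$. By Lemma~\ref{L:newton}(c), the gains lie in $\Dc_{2\nu}$ and their covariances are bounded. Lemma~\ref{L:compare} with $\eta=0$ bounds the regret by $O(1+S_T+\Pi_T)$. Finally, Lemma~\ref{L:newton}(b) gives $S_T=O(\sum_td_tv_t)=O(\Pi_T)$. The second inequality of the theorem is \eqref{E:young}. \qed

\subsection{Proof of Theorem~\ref{T:lower}}
We draw independent costs with a common mean. An online algorithm then faces the mean cost, while the benchmark profits from seeing the current draw.

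Let $P_0$ solve the Riccati equation for $(Q_0,R_0)$. Put $\Lambda=R_0+B^\top P_0B$, $Y_0=Y(K_0)$ and $\bar h=\Tr(P_0W)$. Completing the square gives, for all $x$ and $u$,
\begin{equation}\label{E:square}
x^\top Q_0x+u^\top R_0u=(u-K_0x)^\top\Lambda(u-K_0x)+x^\top P_0x-(Ax+Bu)^\top P_0(Ax+Bu).
\end{equation}

{\bf The instances:} Let $h^{(s)}$ be the steady-state cost on $\St$ for the pair $(Q_0-sK_0^\top R_0K_0,\ (1+s)R_0)$. By \eqref{E:square},
\[
h^{(s)}(K)=\bar h+\Tr\big((K-K_0)^\top\Lambda(K-K_0)Y(K)\big)+s\Tr\big((K^\top R_0K-K_0^\top R_0K_0)Y(K)\big).
\]
The Hessian of $h^{(0)}$ at $K_0$ is the positive-definite form $H\mapsto2\Tr(H^\top\Lambda HY_0)$. By the implicit function theorem, for small $|s|$ the function $h^{(s)}$ has a nondegenerate local minimizer $K(s)=K_0+sG+O(s^2)$, where $G\in\Gc$ solves
\[
\Tr\big(H^\top(\Lambda G+R_0K_0)Y_0\big)=0\qquad\text{for all }H\in\Gc .
\]
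The hypothesis forces $G\neq0$. Taking $H=G$ gives
\begin{equation}\label{E:q}
q:=\Tr(G^\top\Lambda GY_0)=-\Tr(G^\top R_0K_0Y_0)>0 .
\end{equation}

Let $a>0$ be a small constant. Set $a_t=a\delta_{t+1}$ and $b_t=a\varepsilon_{t+1}$ for $t<T$, and $a_T=b_T=0$. For independent uniform signs $\xi_t$, define
\[
Q_t=(1+a_t\xi_t)Q_0-b_t\xi_tK_0^\top R_0K_0,\qquad R_t=\big(1+(a_t+b_t)\xi_t\big)R_0 .
\]
Then $h_t=(1+a_t\xi_t)h^{(s_t)}$ with $s_t=b_t\xi_t/(1+a_t\xi_t)$. We take $K_t^*=K(s_t)$. Since $b_t\le a_t$,
\begin{equation}\label{E:kstar}
K_t^*=K_0+b_t\xi_tG+O(a_tb_t).
\end{equation}
By continuity, for all small $a$ the costs are admissible and Assumptions~\ref{As:stat} and~\ref{As:hess} hold, with $\nu$ and $\mu$ independent of $a$. This fixes $\vartheta$. Monotonicity of the envelopes gives $d_t=O(a\varepsilon_t)$ and $v_t=O(a\delta_t)$. Hence, for small $a$, every sign pattern satisfies all the conditions in the theorem.

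{\bf Cost of the algorithm:} Expectations now include the signs. We may assume that the expected cost is finite, so that all second moments are finite. The pair $(x_t,u_t)$ is independent of $\xi_t$, so round $t$ costs $\E(x_t^\top Q_0x_t+u_t^\top R_0u_t)$. By \eqref{E:square}, this is at least
\[
\bar h+\E\,x_t^\top P_0x_t-\E\,x_{t+1}^\top P_0x_{t+1}.
\]
Let $t_0$ be the last round with $\E\norm{x_{t_0}}^2\le\bar h/\underline\lambda(Q_0)$. By telescoping, the rounds before $t_0$ cost at least $(t_0-1)\bar h-O(1)$. Each round after $t_0$ costs at least $\bar h$, and so does every round if $t_0$ does not exist. Therefore
\begin{equation}\label{E:alg}
\E J_T(\mathcal A)\ge T\bar h-O(1).
\end{equation}

{\bf Cost of the benchmark:} Let $X_t^*$ be the covariance \eqref{E:cov} of $\mathbf K^*$. It depends only on $\xi_1,\dots,\xi_{t-1}$, and it is bounded by Lemma~\ref{L:newton}(c). We have $X_{t+1}^*-Y_0=F(K_t^*)(X_t^*-Y_0)F(K_t^*)^\top+O(a)$, so Lemma~\ref{L:stab}(a) gives $X_t^*=Y_0+O(a+\rho_0^t)$. Since $\xi_t$ is independent of $X_t^*$,
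\[
\E\Tr\big(M_t(K_t^*)X_t^*\big)=\E\Tr\big((Q_0+K_t^{*\top}R_0K_t^*)X_t^*\big)+(a_t+b_t)\,\E\Tr\big(\xi_tK_t^{*\top}R_0K_t^*X_t^*\big).
\]
By \eqref{E:square}--\eqref{E:kstar}, the first term on the right equals
\[
\bar h+\E\Tr\big(P_0(X_t^*-X_{t+1}^*)\big)+b_t^2\big(q+O(a+\rho_0^t)\big).
\]
Moreover, $\E[\xi_tK_t^{*\top}R_0K_t^*]=b_t(G^\top R_0K_0+K_0^\top R_0G)+O(a_tb_t)$. The second term therefore equals $(a_t+b_t)b_t\big(-2q+O(a+\rho_0^t)\big)$. Summing over $t$ and taking $a$ small enough, we get
\[
\E J_T(\mathbf K^*)\le T\bar h+O(1)-q\sum_ta_tb_t .
\]
With \eqref{E:alg}, the regret averaged over the signs is at least $qa^2\sum_{t=2}^T\varepsilon_t\delta_t-O(1)$. Some sign pattern attains this value. \qed

\subsection{Proof of Theorem~\ref{T:global}}
{\bf Part (a):} Call $s$ an acceptance time if $s=1$ or $X_s\preceq2Y(K_{s-1})$. At such a time, $K_s=\hat K_s$ and $X_s\preceq bI$, where $b=\max\{4\nu,\norm{X_1}\}$. Write $F=F(K_s)$ and $Y=Y(K_s)$. We have $FYF^\top=Y-W\preceq(1-\frac{\sigma^2}{2\nu})Y$. As long as $K_s$ remains in use,
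\[
X_{s+j}-Y=F^j(X_s-Y)(F^j)^\top\preceq\frac b{\sigma^2}\Big(1-\frac{\sigma^2}{2\nu}\Big)^jY .
\]
Thus the covariances are bounded, and the next acceptance occurs within $\tau=\lceil(2\nu/\sigma^2)\log(b/\sigma^2)\rceil$ rounds.

The contraction hypothesis gives $\norm{\hat K_s-K_s^*}_F=O(f_s)$. Every $K_t$ equals $\hat K_s$ for some $s\in[t-\tau,t]$, so
\[
\norm{K_t-K_t^*}_F\le O(f_s)+\sum_{j=s+1}^td_j=O(2^\tau f_t)=O(f_t).
\]
Lemma~\ref{L:compare} with $\eta=0$ completes the proof.

{\bf Part (b):} Take $\nu$ from Lemma~\ref{L:hewer}, which also gives uniqueness and Assumption~\ref{As:stat}. We have $\hat K_1\in\Dc_{2\nu}$. Suppose that $\hat K_t\in\Dc_{2\nu}$. Then the gap $h_t(\hat K_t)-h_t(K_t^*)$ is at most $2C_0\nu$, and it is also $O(\norm{\hat K_t-K_t^*}_F^2)$. By Lemma~\ref{L:hewer}, a constant number of steps brings it below
\[
\min\big\{\mu_0\nu,\ \tfrac14\mu_0\sigma^2\norm{\hat K_t-K_t^*}_F^2\big\}.
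\]
The first bound gives $h_t(\hat K_{t+1})\le2\mu_0\nu$, hence $\hat K_{t+1}\in\Dc_{2\nu}$. The second bound and \eqref{E:growth} give the contraction required in part (a).

It remains to bound $S_T$. Adding \eqref{E:growth} for $h_t$ and for $h_{t-1}$, we obtain
\[
2\mu_0\sigma^2d_t^2\le(h_t-h_{t-1})(K_{t-1}^*)-(h_t-h_{t-1})(K_t^*)=O(v_td_t).
\]
Hence $S_T=O(\Pi_T)$. \qed

\subsection{Proof of Theorem~\ref{T:unknown}}
Between round $N+1$ and the fallback, $\norm{x_t}\le T$ and $\norm{u_t}\le T^2$. In all other rounds, the stabilizing gain $K_1$ is used. The realized total cost therefore has a second moment bounded by a polynomial in $T$. In particular, we may assume that $T$ exceeds a constant, so that $\omega$ is as small as needed.

Let $\mathcal E$ be the event $\norm{\hat\phi-\phi^*}_F\le\omega$. In Steps I--III we fix an estimate $\hat\phi$ with this property. The gains in line 4 of the algorithm are then deterministic.

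{\bf Step I: a fixed average tracks the benchmark.} Put $\hat e_t=\norm{\hat K_t-K_t^*}_F$. If $\hat e_t\le\vartheta$, Lemma~\ref{L:newton} gives
\[
\hat e_{t+1}\le c_1\hat e_t^2+c_1\omega+d_{t+1}\le\hat e_t/4+c_1\omega+d_{t+1}.
\]
When $c_1\omega\le\vartheta/4$, induction gives $\hat e_t\le\vartheta$ and $\hat e_t=O(f_t+\omega)$. All Newton steps are thus well defined, and $H_t^i:=K_t^i-\hat K_t=O(\omega)$.

The entrywise $\ell_1$ norm of $\phi^*-\hat\phi$ is at most $\sqrt p\,\omega$. Hence $\phi^*=\sum_i\beta_i\phi^i$ for some probability vector $\beta$. Define $\bar K_t=\sum_i\beta_iK_t^i$. When we expand $\Nc_t(\hat K_t,\cdot)$ at $\phi^*$, the linear terms cancel, leaving
\[
\bar K_{t+1}=\Nc_t(\hat K_t,\phi^*)+O(\omega^2).
\]
Quadratic convergence of the Newton step now gives
\[
\norm{\bar K_{t+1}-K_{t+1}^*}_F\le c_1\hat e_t^2+O(\omega^2)+d_{t+1}=O(f_{t+1}+\omega^2),
\]
where we used $f_t=O(1)$ and $f_t\le2f_{t+1}$. Each of $\hat K_t$, $\bar K_t$ and $K_t$ is within $2\vartheta$ of $K_t^*$, so Lemma~\ref{L:newton}(c) applies to all three sequences. Lemma~\ref{L:compare} with $\eta=\omega^2$, together with $S_T=O(\Pi_T)$, yields
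\begin{equation}\label{E:bar}
\sum_t\ell_t(\bar{\mathbf K};\phi^*)\le J_T(\bar{\mathbf K})\le J_T(\mathbf K^*)+O(1+\Pi_T+T\omega^2).
\end{equation}

{\bf Step II: cost differences are accurate to second order.} We claim that there are linear functionals $L_{t,s}$, of norm $O(\rho_0^{t-s})$ and independent of $\mathbf H$ and $\phi$, such that
\begin{equation}\label{E:lin}
\ell_t(\hat{\mathbf K}+\mathbf H;\phi)-\ell_t(\hat{\mathbf K};\phi)=\sum_{s\le t}L_{t,s}[H_s]+O(\omega^2)
\end{equation}
whenever $\max_s\norm{H_s}=O(\omega)$ and $\phi=[A'\ B']=\phi^*+O(\omega)$.

Let $F_t,X_t$ be the closed-loop matrices and covariances of $(\hat{\mathbf K},\phi^*)$. Let $F_t+E_t$ and $X_t'$ be those of $(\hat{\mathbf K}+\mathbf H,\phi)$. Both covariance sequences start from zero. Then
\[
E_t=BH_t+(A'-A)+(B'-B)\hat K_t+O(\omega^2),
\]
and $Z_t=X_t'-X_t$ satisfies
\[
Z_{t+1}=F_tZ_tF_t^\top+E_tX_t'F_t^\top+F_tX_t'E_t^\top+E_tX_t'E_t^\top .
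\]
Lemma~\ref{L:stab}(a) gives $\max_t\norm{Z_t}\le O(\omega)(1+\max_t\norm{Z_t})$, so $Z_t=O(\omega)$ for small $\omega$. With the transition matrices $\Phi$ of that lemma, it follows that
\[
Z_t=\sum_{s<t}\Phi_{t,s+1}\big(E_sX_sF_s^\top+F_sX_sE_s^\top\big)\Phi_{t,s+1}^\top+O(\omega^2).
\]
Also,
\[
\ell_t(\hat{\mathbf K}+\mathbf H;\phi)=\ell_t(\hat{\mathbf K};\phi^*)+2\Tr(H_t^\top R_t\hat K_tX_t)+\Tr\big(M_t(\hat K_t)Z_t\big)+O(\omega^2).
\]
Subtracting the same formula with $\mathbf H=0$ removes the terms linear in $\phi-\phi^*$ and proves \eqref{E:lin}.

{\bf Step III: the weights compete with $\beta$.} Let $y_t^i=\ell_t(\mathbf K^i;\hat\phi)-\ell_t(\hat{\mathbf K};\hat\phi)$, which is $O(\omega)$ by \eqref{E:lin}. The weights satisfy $\pi_{t+1}^i\propto\pi_t^ie^{-y_t^i}$, so $\norm{\pi_t-\pi_s}_1=O(\omega(t-s))$. Applying \eqref{E:lin} under both $\phi^*$ and $\hat\phi$, we get
\[
\ell_t(\mathbf K;\phi^*)-\ell_t(\bar{\mathbf K};\phi^*)
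=\sum_{s\le t}\sum_i(\pi_s^i-\beta_i)L_{t,s}[H_s^i]+O(\omega^2)
=\sum_i(\pi_t^i-\beta_i)y_t^i+O(\omega^2).
\]
The second equality replaces $\pi_s$ by $\pi_t$, at a cost of $O\big(\omega^2\sum_s(t-s)\rho_0^{t-s}\big)=O(\omega^2)$. For every $j$, the usual potential argument gives
\[
-\log(2p)-\sum_ty_t^j\le\log\sum_i\pi_1^ie^{-\sum_ty_t^i}=\sum_t\log\sum_i\pi_t^ie^{-y_t^i}\le-\sum_t\sum_i\pi_t^iy_t^i+O(T\omega^2).
\]
Averaging over $j$ with weights $\beta_j$ and using \eqref{E:bar}, we conclude that
\begin{equation}\label{E:agg}
\sum_t\ell_t(\mathbf K;\phi^*)\le J_T(\mathbf K^*)+O(1+\Pi_T+T\omega^2).
\end{equation}

{\bf Step IV: estimation and fallback.} Let $\psi_t=(x_t^\top,u_t^\top)^\top$. Whenever the inverse exists,
\[
\hat\phi-\phi^*=\Big(\sum_{t\le N}w_t\psi_t^\top\Big)\Big(\sum_{t\le N}\psi_t\psi_t^\top\Big)^{-1}.
\]
The first sum has mean zero. The second has mean at least $c_2NI$ for a constant $c_2>0$, because $z_t$ is independent of $x_t$ and $\E x_tx_t^\top\succeq W$ for $t\ge2$.

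Since $K_1$ is stabilizing, $(\psi_t,w_t)_{t\le N}$ is the image of a standard Gaussian vector $\zeta$ of dimension $O(N)$ under a linear map of norm $O(1)$. Every entry of the two sums is thus a quadratic form $\zeta^\top\Sigma\zeta$ with $\norm\Sigma=O(1)$ and $\norm\Sigma_F^2=O(N)$. The Hanson--Wright inequality \citep{rv} states that, for an absolute constant $c_3>0$,
\[
\mathbb P\big(|\zeta^\top\Sigma\zeta-\Tr\Sigma|>s\big)\le2\exp\big(-c_3\min\{s^2/\norm\Sigma_F^2,\ s/\norm\Sigma\}\big).
\]
Take $s$ to be a small constant multiple of $N\omega$. Since $N\omega^2\ge\log^2T$, we get $\mathbb P(\mathcal E^c)=O(e^{-c_4\log^2T})$ for a constant $c_4>0$.

On $\mathcal E$, consider the trajectory without the fallback and condition on the first $N$ rounds. For $t>N$, the state is $\Phi_{t,N+1}x_{N+1}$ plus a centered Gaussian, where $\Phi$ now refers to $\mathbf K$. The covariance of this Gaussian is at most the bounded covariance that appears in $\ell_t(\mathbf K;\phi^*)$. By Lemma~\ref{L:stab}(a), the conditional expected cost of these rounds is at most
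\[
O(\norm{x_{N+1}}^2)+\sum_t\ell_t(\mathbf K;\phi^*).
\]
The first $N$ rounds cost $O(N)$ in expectation, and $x_{N+1}$ is a centered Gaussian with bounded covariance. On $\mathcal E$ the gains are bounded, so the probability that $\mathcal E$ holds and the fallback is triggered is $O(Te^{-c_5T^2})$ for a constant $c_5>0$.

By Cauchy--Schwarz and the polynomial second moment, this event and $\mathcal E^c$ contribute $O(1)$ to the expected cost. With \eqref{E:agg}, the regret is at most $O(N+T\omega^2+\Pi_T)=O(\sqrt T\log T+\Pi_T)$. \qed

\section{Supplementary Lemmas}\label{A:lemmas}
The first lemma is a variant of the sequential strong stability argument of \citet{cohen}.

\begin{lemma}\label{L:stab}
Let $K_1,\dots,K_T\in\Dc_{2\nu}$ have covariances $X_t$ as in \eqref{E:cov}. Put $F_t=F(K_t)$, $Y_t=Y(K_t)$ and $\Phi_{t,s}=F_{t-1}\cdots F_s$, with $\Phi_{t,t}=I$.
\begin{enumerate}
\item[(a)] If $X_t\preceq\bar\nu I$ for all $t\le T+1$, where $\bar\nu\ge2\sigma^2$, then $\norm{\Phi_{t,s}}^2=O(\rho_0^{t-s})$ with $\rho_0=1-\sigma^2/\bar\nu$.
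\item[(b)] If $\norm{Y_{t+1}-Y_t}\le\lambda\sigma^2$ for all $t<T$, where $\lambda<1$, then $X_t\preceq2\nu bI$ for all $t\le T+1$, with $b=\max\{1/(1-\lambda),\norm{X_1}/\sigma^2\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $F_tX_tF_t^\top=X_{t+1}-W\preceq\rho_0X_{t+1}$. For $s\ge2$, it follows that
\[
\sigma^2\Phi_{t,s}\Phi_{t,s}^\top\preceq\Phi_{t,s}X_s\Phi_{t,s}^\top\preceq\rho_0^{t-s}\bar\nu I .
\]
The case $s=1$ adds the bounded factor $F_1$.

(b) We have $X_1\preceq bY_1$. If $X_t\preceq bY_t$, then $X_{t+1}\preceq bY_t-(b-1)W$. For $t<T$ this is at most $bY_{t+1}$, because $b\lambda\le b-1$.
\end{proof}

The next lemma contains the cancellation behind all our upper bounds. It does not require the time-varying closed loop of the benchmark to be stable.

\begin{lemma}\label{L:compare}
Let Assumption~\ref{As:stat} hold, and let $K_t\in\Dc_{2\nu}$ be deterministic gains with $X_t\preceq\bar\nu I$ for all $t\le T+1$. Suppose that $e_t:=\norm{K_t-K_t^*}_F=O(f_t+\eta)$ for some $\eta\in[0,1]$. Then, for any fixed $\rho\in(\max\{\alpha,\rho_0\},1)$,
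\[
J_T(\mathbf K)-J_T(\mathbf K^*)\le O(1+S_T+\Pi_T+T\eta).
\]
The same holds if the $d_t$ are replaced throughout by any uniformly bounded upper bounds on them.
\end{lemma}
\begin{proof}
Write $F_t,Y_t,M_t$ for $F(K_t),Y(K_t),M_t(K_t)$, and use stars for the same matrices at $K_t^*$. Set $K_{T+1}^*=K_T^*$ and $d_{T+1}=0$.

{\bf Truncating the benchmark.} Define $U_1=0$ and
\[
U_{t+1}=F_t^*U_tF_t^{*\top}+W-\Xi_t .
\]
Here $\Xi_t=0$ if $\norm{Y_{t+1}^*-Y_t^*}\le\sigma^2/2$. Otherwise $\Xi_t=F_t^*U_tF_t^{*\top}+W$, which resets $U_{t+1}$ to zero. By induction, $0\preceq U_t\preceq X_t^*$, where $X_t^*$ is the covariance of the benchmark. Also $U_t\preceq2Y_t^*$, since without a reset $U_{t+1}\preceq2Y_t^*-W\preceq2Y_{t+1}^*$. A reset has $\norm{\Xi_t}\le2\nu$ and requires $d_{t+1}>\sigma^2/(2L_Y)$. Therefore
\begin{equation}\label{E:xi}
\norm{\Xi_t}=O(d_{t+1}^2),\qquad J_T(\mathbf K^*)\ge\sum_t\Tr(M_t^*U_t).
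\end{equation}

{\bf Decomposition.} Let $P_t=\mathbb L(F_t^{*\top},M_t^*)$ and $\Psi_t=M_t+F_t^\top P_tF_t-P_t$. The matrix $\Psi_t$ vanishes when $K_t=K_t^*$, so $\norm{\Psi_t}=O(e_t)$. The equations for $X_t$, $U_t$ and $Y_t$ give
\begin{align*}
\Tr(M_tX_t)&=\Tr(\Psi_tX_t)+\Tr\big(P_t(X_t-X_{t+1}+W)\big),\\
\Tr(M_t^*U_t)&=\Tr\big(P_t(U_t-U_{t+1}+W-\Xi_t)\big),\\
h_t(K_t)-h_t(K_t^*)&=\Tr(\Psi_tY_t).
\end{align*}
Put $Z_t=X_t-U_t$, subtract the second line from the first, and sum by parts. The boundary terms $\Tr(P_1Z_1)-\Tr(P_TZ_{T+1})$ are $O(1)$. Using \eqref{E:xi}, we obtain
\begin{align*}
J_T(\mathbf K)-J_T(\mathbf K^*)\le{}&\sum_{t=1}^T\big(h_t(K_t)-h_t(K_t^*)\big)+\sum_{t=1}^T\Tr\big(\Psi_t(X_t-Y_t)\big)\\
&+\sum_{t=2}^T\Tr\big((P_t-P_{t-1})Z_t\big)+O(1+S_T).
\end{align*}
Call the three sums Terms I, II and III.

{\bf Term I:} Since $K_t-K_t^*\in\Gc$ and $K_t^*$ is stationary, this term is $O(\sum_te_t^2)$.

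{\bf Term II:} We have $X_{t+1}-Y_{t+1}=F_t(X_t-Y_t)F_t^\top+Y_t-Y_{t+1}$. By Lemma~\ref{L:stab}(a),
\[
\norm{X_t-Y_t}=O\Big(\rho_0^t+\sum_{s=2}^t\rho_0^{t-s}(e_s+e_{s-1}+d_s)\Big).
\]
Multiply by $\norm{\Psi_t}=O(e_t)$ and apply $2xy\le x^2+y^2$ to each product. This shows that Term II is $O(1+S_T+\sum_te_t^2)$.

{\bf Term III:} We have $Z_{t+1}=F_tZ_tF_t^\top+(F_tU_tF_t^\top-F_t^*U_tF_t^{*\top})+\Xi_t$. Hence
\[
\norm{Z_t}=O\Big(\rho_0^t+\sum_{s<t}\rho_0^{t-s}(e_s+d_{s+1}^2)\Big).
\]
Moreover, $\norm{P_t-P_{t-1}}=O(v_t+d_t)$, and both $v_t$ and $d_t$ are bounded. Term III is therefore
\[
O\Big(1+S_T+\sum_te_t^2+\sum_{s<t}\rho_0^{t-s}e_sv_t\Big).
\]

It remains to substitute $e_t=O(f_t+\eta)$. Young's convolution inequality gives $\sum_te_t^2=O(1+S_T+T\eta^2)$. Since $\sum_{s=j}^t\rho_0^{t-s}\alpha^{s-j}=O(\rho^{t-j})$, the last double sum is $O(1+\Pi_T+T\eta)$. The proof used $d_t$ only as a bounded upper bound on $\norm{K_t^*-K_{t-1}^*}_F$, which gives the final claim.
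\end{proof}

\begin{lemma}\label{L:newton}
Under Assumptions~\ref{As:stat} and~\ref{As:hess}, there are constants $\vartheta,r,c_1>0$ with $c_1\vartheta\le1/4$ such that the following hold for the balls $\mathcal B_t=\{K\in\Kc:\norm{K-K_t^*}_F\le2\vartheta\}$.
\begin{enumerate}
\item[(a)] The map $\Nc_t$ is defined on $\mathcal B_t\times\{\norm{\phi-\phi^*}_F\le r\}$, and its first two derivatives are bounded there by $c_1$. For $K\in\mathcal B_t$, the Newton direction for $\phi^*$ has $s_K\ge1$, and
\[
\norm{\Nc_t(K,\phi^*)-K_t^*}_F\le c_1\norm{K-K_t^*}_F^2 .
\]
\item[(b)] If $d_t\le2\vartheta$, then $d_t=O(v_t)$.
\item[(c)] If $d_t\le\vartheta/2$ and $K_t\in\mathcal B_t$ for all $t$, then $K_t\in\Dc_{2\nu}$ and the covariances \eqref{E:cov} are $O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By compactness, there is $r>0$ such that every $K\in\Kc$ within $r$ of $\Dc_\nu$ lies in $\Dc_{2\nu}$ and stabilizes every model within $r$ of $\phi^*$. On this compact set of pairs $(K,\phi)$, the functions $h_t$ and $\Gamma_{ij}^k$ have derivatives up to order four that are bounded uniformly in $t$. At $(K_t^*,\phi^*)$ we have $\mathcal H_t=\nabla^2h_t\succeq\mu I$. After reducing $r$, both matrices are at least $\mu I/2$ whenever $\norm{K-K_t^*}_F\le r$ and $\norm{\phi-\phi^*}_F\le r$. On this set, $\Nc_t=K-\mathcal H_t^{-1}\nabla h_t$ has first and second derivatives bounded by a constant $c_1$. Choose $\vartheta$ with
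\[
2\vartheta\le r,\qquad c_1\vartheta\le1/4,\qquad 5L_Y\vartheta\le\sigma^2/2 .
\]

(a) At $(K_t^*,\phi^*)$ we have $\Nc_t=K_t^*$ and $\partial_K\Nc_t=I-\mathcal H_t^{-1}\nabla^2h_t=0$. Taylor's theorem gives the quadratic bound. The Newton direction has norm $O(\vartheta)$, and the other factors in $s_K$ are bounded above and away from zero on $\Dc_{2\nu}$. Reducing $\vartheta$ ensures that $s_K\ge1$.

(b) The function $h_t$ is $(\mu/2)$-strongly convex on $\mathcal B_t$, which contains $K_{t-1}^*$. Hence
\[
\tfrac\mu2d_t\le\norm{\nabla h_t(K_{t-1}^*)}=\norm{\nabla(h_t-h_{t-1})(K_{t-1}^*)}=O(v_t).
\]

(c) We have $\mathcal B_t\subseteq\Dc_{2\nu}$ and $\norm{K_{t+1}-K_t}_F\le5\vartheta$. Lemma~\ref{L:stab}(b) applies with $\lambda=1/2$.
\end{proof}

\begin{lemma}\label{L:hewer}
In the setting of Theorem~\ref{T:global}(b), choose $\nu_1$ with $K_1\in\Dc_{\nu_1}$ and put $\nu=C_0\nu_1/\mu_0$. Then $h_t$ has exactly one stationary point $K_t^*$ on $\St$. It satisfies $h_t(K_t^*)\le\mu_0\nu$ and $K_t^*\in\Dc_\nu$. For every $K\in\St$, the step \eqref{E:hewer} gives $K^+\in\St$, and
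\begin{align}
h_t(K)-h_t(K_t^*)&\ge\mu_0\sigma^2\norm{K-K_t^*}_F^2,\label{E:growth}\\
h_t(K^+)-h_t(K_t^*)&\le(1-\sigma^2/\nu)\big(h_t(K)-h_t(K_t^*)\big).\label{E:rate}
\end{align}
\end{lemma}
\begin{proof}
The sublevel set $\{h_t\le\mu_0\nu\}$ contains $K_1$ and is a closed subset of $\Dc_\nu$. It therefore contains a global minimizer $K_t^*$.

Fix $K\in\St$, take $P$ and $\Lambda$ as in \eqref{E:hewer}, and put $G=K^+-K\in\Gc$. Every $\Delta\in\Gc$ satisfies $\Delta=\Theta\Theta^\top\Delta$, so $\Delta^\top(R_tK+B^\top PF(K))=-\Delta^\top\Lambda G$. Consequently,
\[
\Psi(\Delta):=M_t(K+\Delta)+F(K+\Delta)^\top PF(K+\Delta)-P=(\Delta-G)^\top\Lambda(\Delta-G)-G^\top\Lambda G .
\]
Since $\Psi(G)\preceq0$ and $M_t(K^+)\succ0$, the matrix $P\succ0$ is a strict Lyapunov matrix for $F(K^+)$. Thus $K^+\in\St$. Whenever $K+\Delta\in\St$,
\begin{equation}\label{E:pd}
h_t(K+\Delta)-h_t(K)=\Tr\big(\Psi(\Delta)Y(K+\Delta)\big).
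\end{equation}

By \eqref{E:pd}, the derivative of $h_t$ at $K$ along $G$ is $-2\Tr(G^\top\Lambda GY(K))$. At a stationary point we must then have $G=0$, and \eqref{E:pd} is at least $\mu_0\sigma^2\norm\Delta_F^2$. This proves uniqueness and \eqref{E:growth}. For general $K$, taking $\Delta=G$ and $\Delta=K_t^*-K$ in \eqref{E:pd} gives
\[
h_t(K)-h_t(K^+)\ge\sigma^2\Tr(G^\top\Lambda G),\qquad h_t(K)-h_t(K_t^*)\le\nu\Tr(G^\top\Lambda G).
\]
Together these imply \eqref{E:rate}.
\end{proof}

\end{document}
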